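# A Short Hardness Proof for Stackelberg Dynamic Location Planning under Cumulative Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two firms schedule temporary facilities and unmet demand accumulates, one opening can change the profit of both firms in every later period. Silva, Carvalho and Jena model this situation as a Stackelberg game, and their main theorem states that its optimistic variant is $\Sigma_2^p$-complete. We give a simpler, self-contained proof. Each location receives one private customer, and the demands of these customers grow with time. This confines both players to the intended moves, one period at a time. The remaining profit counts satisfied clauses for the follower and falsified clauses for the leader. The proof never uses the order in which a customer ranks acceptable locations. It also covers every positive splitting factor and the pessimistic variant.

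**Keywords:** Competitive Facility Location, Cumulative Demand, Bilevel Programming, Polynomial Hierarchy.

## 1 Introduction

A firm that operates temporary facilities may let demand build up before serving it, at the risk that a competitor arrives first. Silva et al. (2026b) describe this trade-off with the *Competitive Dynamic Facility Location Problem under Cumulative Customer Demand* (CDFLP-CCD). A leader commits to *her* location schedule for the whole horizon, and a follower then chooses *his*. The $\Sigma_2^p$-completeness of this problem explains why it calls for bilevel methods.

A hardness proof faces two obstacles. The players have access to the same locations, so either may take over the role intended for the other. In addition, demand persists, so a location intended for one period may be used in another. We handle both obstacles with a single device, and contribute as follows:

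1. We prove that the optimistic variant is $\Sigma_2^p$-complete, with one facility per player and period. The only result we assume is the $\Sigma_2^p$-completeness of $\exists\forall$3SAT.
2. We dispense with preference gadgets. Apart from one customer per clause, each customer accepts a single location.
3. We obtain, from the same reduction, completeness for every fixed positive splitting factor, for strictly positive demands, and for the pessimistic variant.

Section 2 discusses earlier work, Section 3 defines the problem, Section 4 states the results, and Section 5 concludes. The complete proofs are in Appendix A.

## 2 Literature Review

### 2.1 Hardness of Location and Bilevel Problems

Among single-period competitive location problems, the $(r|p)$-centroid problem is $\Sigma_2^p$-hard on graphs (Noltemeier et al., 2007) and in the plane (Davydov et al., 2014). For a single firm facing cumulative demand, Silva et al. (2026a) identify features that cause NP-hardness. General frameworks yield $\Sigma_2^p$-completeness for many interdiction and min-max regret problems (Grüne and Wulf, 2025; Grüne et al., 2026). We use none of these results.

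### 2.2 Relation to Our Work

The only earlier proof for the CDFLP-CCD that we know of is that of Silva et al. (2026b, Appendix A.1). We keep its outline: a reduction from $\exists\forall$3SAT with one period per variable, locations for literals, unit demands for clauses, and large demands that steer the players.

In that proof, each player selects a full truth assignment on a separate copy of the literals. Each variable has a gadget of four locations and four customers, with interlocking rankings that depend on its quantifier. Three large demand values are balanced to keep each player on the right copy and to make the two assignments agree. Such a gadget is delicate to verify, and Appendix A.3 points out a reaction that its analysis omits.

Our instance encodes only one assignment, and no large demand is shared between locations. Two ideas make this possible. The large demands increase with time, which makes any return to an earlier location unprofitable. The leader's variables come last in time, and she sets them by occupying their false literals.

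We also rewrite the formula by copying its outer variables into inner ones. This device is standard; Döcker et al. (2019), for example, use a similar normal form for quantified not-all-equal satisfiability.

## 3 Mathematical Formulation

We recall the model of Silva et al. (2026b). It has locations $\mathcal I$, customers $\mathcal J$, and periods $\mathcal T=\{1,\dots,T\}$. A *location schedule* opens at most one location in each period, for that period only. The leader chooses a schedule $\boldsymbol y$, after which the follower chooses a schedule $\boldsymbol z$.

**Customer Preferences.** Customer $j$ has a strict ranking $\succ_j$ of $\mathcal I\cup\{0\}$, where $0$ means no service, and *accepts* the locations ranked above $0$. Whenever an accepted location is open, the customer visits the highest-ranked open one.

**Demand Accumulation.** Customer $j$ spawns $d_j^t\ge 0$ units of demand at the start of period $t$. A visit serves all outstanding demand of the customer. Without a visit, this demand carries over.

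**Profit Splitting.** Each unit served at location $i$ pays a reward $r_i$ to the player located there. If both players are there, the leader receives a fraction $\rho$ and the follower a fraction $1-\rho$.

The total profits are denoted by $\pi^L(\boldsymbol y,\boldsymbol z)$ and $\pi^F(\boldsymbol y,\boldsymbol z)$. An *optimal reaction* to $\boldsymbol y$ is a schedule that maximizes $\pi^F(\boldsymbol y,\cdot)$.

## 4 Theoretical Complexity

We consider the following decision problem.

> **Optimistic CDFLP-CCD**
>
> INSTANCE: Sets $\mathcal I,\mathcal J,\mathcal T$, rankings $\succ_j$, and rational numbers $r_i>0$, $d_j^t\ge0$, $\rho\in[0,1]$ and $\Pi>0$.
>
> QUESTION: Are there schedules $\boldsymbol y,\boldsymbol z$ such that $\pi^L(\boldsymbol y,\boldsymbol z)\ge\Pi$ and $\pi^F(\boldsymbol y,\boldsymbol z)\ge\pi^F(\boldsymbol y,\boldsymbol z')$ for every schedule $\boldsymbol z'$?

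Silva et al. (2026b) state this problem with positive demands and leave $\rho$ implicit, while their reduction uses zero demands and $\rho=1/2$. Theorem 1 covers both conventions on demands. Its first sentence is their main theorem.

**Theorem 1.** *The optimistic CDFLP-CCD is $\Sigma_2^p$-complete. It remains so for each fixed rational $\rho\in(0,1]$, even if all rewards equal $1$, all demands are positive, and each customer accepts at most four locations.*

The pessimistic CDFLP-CCD asks for a schedule $\boldsymbol y$ that earns at least $\Pi$ against *every* optimal reaction. Our reduction does not depend on how the follower breaks ties, so it settles this variant as well.

**Corollary 1.** *The pessimistic CDFLP-CCD is $\Sigma_2^p$-complete, under the same restrictions.*

## 5 Conclusion

The $\Sigma_2^p$-hardness of the CDFLP-CCD arises from timing alone. In the intended play of our instances, no customer ever chooses between two open facilities, and it only matters which player arrives first. Neither our reduction nor the original one addresses the special case in which $\rho$ is fixed to $0$, where the follower loses nothing by joining the leader.

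## Appendix A: Mathematical Proofs

### A.1 Proof of Theorem 1

The question has the form $\exists(\boldsymbol y,\boldsymbol z)\,\forall\boldsymbol z'$, and profits are computable in polynomial time, so the problem is in $\Sigma_2^p$. For hardness, fix $\rho\in(0,1]$. We reduce from the following $\Sigma_2^p$-complete problem (Stockmeyer, 1976; Wrathall, 1976).

> **$\exists\forall$3SAT**
>
> INSTANCE: A 3CNF formula $E(x_1,\dots,x_n)$ and an integer $1\le k<n$.
>
> QUESTION: Is there an assignment of $x_1,\dots,x_k$ with no extension that satisfies $E$?

Let $T=n+k+1$. Call $x_1,\dots,x_n$ *early*, introduce *late* variables $x_{n+1},\dots,x_T$, and set

$$
G=\bigwedge_{C\text{ clause of }E}(C\vee x_T)\ \wedge\ \bigwedge_{s=1}^{k}\big[(x_s\vee\neg x_{n+s})\wedge(\neg x_s\vee x_{n+s})\big].
$$

Every clause of $G$ has exactly one late literal. The second group of clauses says that $x_s=x_{n+s}$ for $s\le k$. The first group holds if $x_T$ is true, and reduces to $E$ if $x_T$ is false. We therefore have a YES instance exactly when

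$$
\text{some assignment of the late variables has no extension that satisfies } G. \tag{$*$}
$$

**Reduction.** Let $m$ be the number of clauses of $G$. Set $M=m+1$ and $p_t=t\lceil 2M/\rho\rceil$; for $\rho=1/2$, this is $p_t=4Mt$. The instance has $T$ periods and unit rewards.

- **Locations.** For each $t\le T$, the literals $x_t$ and $\neg x_t$ are locations with *date* $t$ and *prize* $p_t$. For each $t\le n$, there is also a location $w_t$ with date $t$ and prize $p_t+M$.
- **Prize-customers.** Each location has a customer who accepts only that location. This customer spawns a demand equal to the prize, on the date of the location.
- **Clause-customers.** Each clause of $G$ has a customer who accepts exactly its literals, ranked in any order. This customer spawns one unit in period $1$.

All other demands are zero for now. Let $q_t$ be the largest prize of date $t$, and set $P=\sum_{t=1}^T p_t$, $Q=\sum_{t=1}^T q_t$ and $\Pi=Q+1$. The construction takes polynomial time.

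Since $p_t-p_{t-1}\ge 2M$ and $\rho p_t\ge 2M$, we have

$$
p_{t-1}+M\le p_t-M
\qquad\text{and}\qquad
(1-\rho)(p_t+M)\le p_t-M. \tag{1}
$$

In period $t$, prizes of later dates have not yet spawned, and prizes of earlier dates are at most $p_{t-1}+M$. Hence a player who does not open a location of date $t$ collects at most $p_t-M$ in prizes in that period.

**The Leader.** Call $\boldsymbol y$ *regular* if it opens $w_t$ in each period $t\le n$ and a literal of $x_t$ in each period $t>n$. In period $t$, such a move collects at most $q_t$ in prizes. Any other move collects at most $q_t-M$, because any other location of date $t$ has prize $q_t-M$. The clause-customers are worth $m=M-1$ in total. An irregular $\boldsymbol y$ thus earns at most $Q-1$, whatever the follower does.

**The Follower.** Fix a regular $\boldsymbol y$. Call a reaction *regular* if, in each period $t$, it opens a literal of $x_t$ that the leader does not occupy. Such reactions exist, and each such move collects exactly $p_t$ in prizes. Any other move collects at most $p_t-M$, because the only other location of date $t$ is the leader's, where (1) bounds his share. Regular reactions thus earn at least $P$, and irregular ones at most $P-M+m=P-1$. So every optimal reaction is regular.

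**The Clauses.** For a regular pair $(\boldsymbol y,\boldsymbol z)$, declare true the literals that the follower opens. The leader then occupies exactly the false late literals. In this way, regular schedules $\boldsymbol y$ correspond to assignments of the late variables, and the regular reactions to $\boldsymbol y$ correspond to the extensions of its assignment.

If a clause has a true early literal, the follower serves its customer within the first $n$ periods, which the leader spends at $w_1,\dots,w_n$. Otherwise, the customer waits for the date of its unique late literal. It is then served by the follower if this literal is true, and by the leader if it is false. Writing $f$ for the number of falsified clauses, we obtain

$$
\pi^L(\boldsymbol y,\boldsymbol z)=Q+f,
\qquad
\pi^F(\boldsymbol y,\boldsymbol z)=P+m-f. \tag{2}
$$

**Positive Direction.** Suppose that $(*)$ holds, and let $\boldsymbol y$ be the regular schedule of a witnessing assignment. Every optimal reaction is regular and so has $f\ge1$. By (2), the leader earns at least $\Pi$ against each of them.

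**Negative Direction.** Suppose that $(*)$ fails. An irregular $\boldsymbol y$ earns less than $\Pi$. A regular $\boldsymbol y$ admits a regular reaction with $f=0$. By (2), every optimal reaction then has $f=0$, and the leader earns $Q<\Pi$.

**Positive Demands.** Finally, add $1/(2|\mathcal J|T)$ to every $d_j^t$. Visits do not depend on demands, so each profit increases by an amount in $[0,1/2]$. Every reaction rejected above was worse than another by at least $1$, and every leader profit found to be below $\Pi$ was at most $\Pi-1$. Both directions therefore remain valid. $\square$

### A.2 Proof of Corollary 1

Both directions above hold for every optimal reaction, which gives hardness. For membership, the pessimistic question is equivalent to

$$
\exists(\boldsymbol y,\boldsymbol z)\ \forall\boldsymbol z':\quad
\pi^F(\boldsymbol y,\boldsymbol z')\ge\pi^F(\boldsymbol y,\boldsymbol z)
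\ \Longrightarrow\
\pi^L(\boldsymbol y,\boldsymbol z')\ge\Pi .
$$

Indeed, if $\boldsymbol y$ earns at least $\Pi$ against every optimal reaction, take $\boldsymbol z$ to be one of them. Conversely, every optimal reaction $\boldsymbol z'$ satisfies the premise, whatever $\boldsymbol z$ is. $\square$

### A.3 Remark on the Original Reduction

This remark uses the notation of Silva et al. (2026b, Appendix A.1) and is not needed for our proofs. To keep the follower away from the upper-level locations, that argument assumes that he would split his demand there with the leader.

Suppose, however, that $x_s\in\mathcal X^1$ and that the leader opens $[x_s^{upper}=false]$ in period $s$. The follower can open $[x_s^{upper}=true]$, where he is alone. He then captures both the level-customer $x_s^{upper}$ and the literal-customer $[x_s=true]$, and earns $M^1+M^2=5m+5$. This exceeds the bound $5m+4$ given there for his intended move, so that step needs repair as written. The theorem itself stands, by Appendix A.1 above.
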